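\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=.9in]{geometry}
\usepackage{enumitem}
\usepackage[bookmarks=false]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

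\title[The long-run cost of sparse observations]{The long-run cost of sparse observations at an unstable mean-field optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A planner controls $N$ interacting finite-state agents over an infinite horizon and sees only random tests, which arrive at a total rate of order $\rho$. We assume that the mean-field problem has a strictly dissipative optimal equilibrium, with nondegenerate noise and a stabilizable, observable linearization, and that open-loop controls can bring every state close to it. If the equilibrium is hyperbolic and unstable and $\log N\ll\rho\ll N$, we prove that the optimal average cost over all policies exceeds the mean-field cost by $(C_0+o(1))/\rho$. The constant is explicit and is attained by a restarted Kalman filter policy. The same method gives the exact $1/N$ correction when $\rho$ is proportional to $N$.

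With fewer tests, the answer at such an equilibrium depends on the trace of the linearization. If the trace is positive, the excess cost has order $1/(1+\rho)$. If it is negative and the controls can turn any tangent direction into any other, the order is $1/(\rho+\log N)$. For $1\ll\rho\ll\log N$, a periodic control that ignores the tests then beats the Kalman policy by an unbounded factor. The optimality proof rests on the fact that the Kalman forecast saturates a lower bound on the information carried by the tests.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Large populations are managed on the basis of samples, such as polls, surveys and medical tests. A common method is to linearize a mean-field model and feed the samples to a Kalman filter. We ask how much is lost by having only samples, and whether some other use of them could do better.

Palmer \cite{Palmer} posed these questions for $N$ finite-state agents who produce tests at a total rate of order $N$. On a fixed horizon he showed that the tests have no value in the mean-field limit. He also constructed a Kalman filter policy whose cost correction, of order $1/N$, is the value of a linear-quadratic-Gaussian (LQG) problem. The matching lower bound was left open, because weak convergence of the state and observations does not imply convergence of conditional laws. In his epidemic example he warns that linearization can fail badly near an unstable equilibrium.

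We study this model over an infinite horizon and let the total testing rate $\rho$ be much smaller than $N$. At a stable optimum the tests hardly matter: the excess over the mean-field cost is $O(1/N)$ even without them. At an unstable optimum, fluctuations of size $N^{-1/2}$ become macroscopic in a time of order $\log N$ unless the planner intervenes. Let $E$ be the linearized drift, and suppose that it is hyperbolic with an unstable eigenvalue. Under the assumptions \ref{A1}--\ref{A4} below, and for $\rho=o(N)$, the optimal excess cost per agent and unit time is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Regime & Excess cost\\ \hline
$\rho\gg\log N$ & $(C_0+o(1))/\rho$\\
$\rho\gg1$, all eigenvalues unstable & $(C_0+o(1))/\rho$\\
$\rho\geq 0$, $\tr E>0$ & of order $1/(1+\rho)$\\
$\rho\geq 0$, $\tr E<0$, directions can be turned (\ref{A5}) & of order $1/(\rho+\log N)$
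\end{tabular}
\end{center}
In the first two regimes a Kalman filter policy is asymptotically optimal among all policies. The last regime shows that the scale $\log N$ in the first cannot be lowered in general. If each test has a price, the best constant testing rate grows like $\sqrt N$, with an explicit coefficient. For $\rho$ proportional to $N$ we obtain the long-run counterpart of the lower bound left open in \cite{Palmer}.

The proof avoids convergence of conditional laws. Measure any forecast of the test intensities by its relative entropy loss per unit time. In the first two regimes, if the population is held near the equilibrium, no forecast can asymptotically have a loss below the sum of the unstable eigenvalues. The Kalman forecast has exactly this loss. Its error must therefore be asymptotically orthogonal to everything the planner knows. Observability transfers the orthogonality from the tests to the state, and the separation principle follows by completing a square.

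Several earlier lines of work are close to this one. Near-optimality of Kalman-type schemes was proved by Kushner and Runggaldier \cite{KR} for wide-band noise within restricted comparison classes, and by Picard \cite{Picard} for uncontrolled small-noise filtering. Recent expansions of small-noise filters are in \cite{Kurisaki}, and long-time stabilization of $N$ agents from empirical moments is studied in \cite{Swarms}. That instability forces an information rate is the data-rate theorem \cite{NE}. Nonlinear versions appear in \cite{GKY,GKY2,Kawan}, and general rate-cost bounds in \cite{ACK}. Those results concern a channel with a freely chosen encoder, whereas our observation process is fixed. For linear Gaussian systems, the information flow of the Kalman filter was computed by Mitter and Newton \cite{MN}, and linear feedback is known to attain the data-rate bound \cite{BMF}. Relative entropy is used to compare filters in \cite{COC}. Our contribution is to use equality in the information bound to prove optimality for the nonlinear controlled jump process, and to find the testing rate below which optimality can fail. The role of the trace is familiar from vibrational stabilization \cite{Meerkov} and stabilization by noise \cite{ACW}. Our open-loop construction uses the device of Ma\~n\'e and Bochi--Viana \cite{BV} of turning expanded directions into contracted ones.

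The following questions are not settled here.
\begin{itemize}
\item At a saddle with $\rho=O(\log N)$ we find the order of the excess cost in the last two regimes of the table, but no exact constant.
\item The parameter $\rho$ is constant in time. A planner might also adapt it to past results.
\item The optimum is an equilibrium. Periodic optima, and the degenerate equilibrium at a phase transition, are excluded.
\end{itemize}

\section{Many agent problem}

There are $N$ agents with states in $\{1,\dots,l\}$. Their empirical measure $\Sigma_t$ lies in the probability simplex $\Delta$, whose tangent space $\TT$ has dimension $d=l-1$. The control $\alpha_t$ takes values in a compact set $\cA\subset\R^m$, and an agent moves from $\sigma$ to $\gamma$ at rate $\beta(\sigma,\gamma,\Sigma_{t-},\alpha_t)$. For a transition $j=(\sigma,\gamma)$ put $\nu_j=\delta_\gamma-\delta_\sigma$ and $f_j(S,a)=S^\sigma\beta(\sigma,\gamma,S,a)$. Then $\Sigma$ jumps by $\nu_j/N$ at rate $Nf_j$, and its drift and covariance are
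$$
b(S,a)=\sum_jf_j(S,a)\,\nu_j,\qquad \Theta(S,a)=\sum_jf_j(S,a)\,\nu_j\nu_j^\top .
$$
Tests with outcome $\upsilon\in\{1,\dots,\tilde l\}$ arrive at rate $\rho\,\tilde b^\upsilon(\Sigma_{t-})$. For $\rho>0$ we write $\Upsilon_t$ for the vector of test counts divided by $\rho$. The model of \cite{Palmer} has $\rho=N$. Transitions and tests are generated by independent Poisson random measures, and $\Sigma_0$ is arbitrary and independent of them.

The planner's \emph{record} consists of the tests and an independent random seed. It generates a filtration $(\cG_t)$, contained in the full filtration $(\cF_t)$. A \emph{policy} is an $\cA$-valued predictable functional of the record. We write
$$
\av{g}=\av{g}_T=\frac1T\,\Ex\int_0^Tg_t\,dt,\qquad
J[\alpha]=\limsup_{T\to\infty}\av{L(\Sigma,\alpha)}_T,\qquad \cV^N(\rho)=\inf_\alpha J[\alpha].
$$
Convergence \emph{in measure} refers to the probability measure $dt\otimes\Pb/T$. Constants $c,C>0$ may change from line to line and do not depend on $N$, $\rho$, $T$ or the policy. We assume throughout:
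\begin{enumerate}[label={\normalfont\bf A\arabic*},series=ass]
\item\label{A1} The functions $\beta\geq0$, $\tilde b\geq0$ and $L$ are of class $C^3$.
\end{enumerate}

We have the decompositions
$$
d\Sigma_t=b(\Sigma_t,\alpha_t)\,dt+dM_t,\qquad d\Upsilon_t=\tilde b(\Sigma_t)\,dt+d\tilde M_t .
$$
The martingales $M$ and $\tilde M$ are orthogonal, with covariation rates $\Theta(\Sigma_t,\alpha_t)/N$ and $\diag\tilde b(\Sigma_t)/\rho$. For $p\geq2$, the Burkholder--Rosenthal inequality gives
\begin{equation}\label{eq:mart}
\Big\|\sup_{s\le\tau}|\tilde M_{t+s}-\tilde M_t|\Big\|_{L^p}\le C_p\big((\tau/\rho)^{1/2}+1/\rho\big),
\end{equation}
and the same holds for $M$ with $N$ in place of $\rho$.

A \emph{program} is a deterministic measurable control on a bounded interval. Let $\Phi_t$ be the flow of $\dot S=b(S,a_t)$ under a program of length $\tau$. If the agents follow the program, Gronwall's inequality gives
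\begin{equation}\label{eq:lln}
\Big\|\sup_{t\le\tau}|\Sigma_t-\Phi_t(\Sigma_0)|\Big\|_{L^p}\le C_p\,e^{C\tau}N^{-1/2}.
\end{equation}

\section{Mean-field equilibrium and its fluctuations}

\subsection{Optimality Criterion}
Fix interior points $S^*\in\Delta$ and $A^*\in\cA$ with $b(S^*,A^*)=0$, and put $v=L(S^*,A^*)$. We use the coordinates $x=S-S^*$ and $u=a-A^*$, so that $x_t=\Sigma_t-S^*$ and $u_t=\alpha_t-A^*$. At $(S^*,A^*)$ define
$$
E=D_Sb,\quad B=D_Ab,\quad \tilde E=D\tilde b,\quad \Theta=\Theta(S^*,A^*),\quad \tilde\Theta=\diag\tilde b(S^*),\quad H=\tilde E^\top\tilde\Theta^{-1}\tilde E,
$$
where all state derivatives are taken on $\TT$. Our assumptions are the following.
\begin{enumerate}[resume*=ass]
\item\label{A2} There are $\varphi\in C^3(\Delta)$ and $c>0$ such that on $\Delta\times\cA$
$$
\hat L(S,a):=L(S,a)-v+D\varphi(S)\cdot b(S,a)\ \geq\ c\,\big(|x|^2+|u|^2\big).
$$
\item\label{A3} The matrices $\Theta$ (on $\TT$) and $\tilde\Theta$ are positive definite, $(E,B)$ is stabilizable, and $(E,\tilde E)$ is observable.
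\item\label{A4} For every $\delta>0$, the flow of some program maps all of $\Delta$ into $\{|x|\le\delta\}$.
\end{enumerate}
Assumption \ref{A2} is strict dissipativity, a standard criterion for the optimality of an equilibrium \cite{AAR}. It implies that no mean-field trajectory has long-run cost below $v$. It requires no convexity, and it holds with $\varphi=0$ for quadratic tracking costs. Assumption \ref{A4} lets the planner recover from the large fluctuations that eventually occur on an infinite horizon.

One result needs a further assumption. A \emph{loop} is a program whose final flow map $\Phi$ fixes $S^*$. Its \emph{monodromy} is $D\Phi(S^*)$.
\begin{enumerate}[resume*=ass]
\item\label{A5} For any two lines through the origin of $\TT$, the monodromy of some loop maps the first to the second.
\end{enumerate}

Put $Z_0=\frac12D^2\varphi(S^*)$ and $\hat J[\alpha]=\limsup_{T\to\infty}\av{\hat L}_T$.

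\begin{lemma}\label{lem:rotate}
Assume \ref{A1} and \ref{A2}. Uniformly in $\rho\geq0$ and in the policy,
$$
J[\alpha]-v=\big(1+O(N^{-1/2})\big)\hat J[\alpha]+N^{-1}\tr(Z_0\Theta)+O(N^{-3/2}).
$$
\end{lemma}
\begin{proof}
By Taylor's formula and \ref{A2}, the generator of $\Sigma$ applied to $\varphi$ equals
$$
D\varphi\cdot b+N^{-1}\tr(Z_0\Theta)+O\big(N^{-1}\hat L^{1/2}+N^{-2}\big).
$$
Its average is $O(1/T)$ by Dynkin's formula. Now use $N^{-1}\hat L^{1/2}\le N^{-1/2}\hat L+N^{-3/2}$.
\end{proof}

\subsection{Linear-Quadratic-Gaussian Approximation}
By \ref{A2} we have $\hat L=\hat L_2(x,u)+O(|x|^3+|u|^3)$ for a positive definite quadratic form $\hat L_2$. Let $R$ be its block in $u$, and write $|w|_R^2=w\cdot Rw$. Since $(E,B)$ is stabilizable, the theory of the algebraic Riccati equation \cite{LR} gives $\hat Z>0$ and a gain $K$ such that $E-BK$ is Hurwitz and
\begin{equation}\label{eq:square}
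\hat L_2(x,u)+2x\cdot\hat Z(Ex+Bu)=|u+Kx|_R^2 .
\end{equation}
The matrix $Z=Z_0+\hat Z$ is the stabilizing stationary solution of the backward Riccati equation of \cite{Palmer}, with co-state $-D\varphi(S^*)$.

For $q\geq0$ let $\Pi=\Pi_q$ solve
\begin{equation}\label{eq:riccati}
E\Pi+\Pi E^\top-\Pi H\Pi+q\,\Theta=0,\qquad F:=E-\Pi H\ \text{ Hurwitz}.
\end{equation}
For $q>0$ there is a unique such symmetric solution, and it is positive definite, by \ref{A3} and \cite{LR}.

For $q=0$ we suppose that $E$ is \emph{hyperbolic}, meaning that it has no eigenvalue on the imaginary axis. Let $\TT_+$ and $\TT_-$ be the unstable and stable subspaces, $E_\pm$ the restrictions of $E$, and $\iota:\TT_+\to\TT$ the inclusion. Put
$$
\lambda=\tr E_+,\qquad G=\int_0^\infty e^{-tE_+^\top}\iota^\top H\iota\, e^{-tE_+}dt,\qquad \Pi_0=\iota\,G^{-1}\iota^\top .
$$
Observability gives $G>0$, and $E_+^\top G+GE_+=\iota^\top H\iota$. Hence $\Pi_0$ solves the equation in \eqref{eq:riccati}. The matrix $F$ acts as $-G^{-1}E_+^\top G$ on $\TT_+$ and as $E$ on $\TT/\TT_+$, so it is Hurwitz. Taking traces, we find
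\begin{equation}\label{eq:trace}
\tfrac12\tr(H\Pi_0)=\lambda,\qquad \tfrac12\tr(H\Pi_q)=\tr E+\tfrac q2\tr(\Theta\Pi_q^{-1})\quad(q>0).
\end{equation}

With the gain $\Gamma=\Pi\tilde E^\top\tilde\Theta^{-1}$, the Kalman filter is
\begin{equation}\label{eq:filter}
d\hat x_t=(E\hat x_t+Bu_t)\,dt+\Gamma\big(d\Upsilon_t-(\tilde b(S^*)+\tilde E\hat x_t)\,dt\big),\qquad\hat x_0=0 .
\end{equation}
By \eqref{eq:riccati}, $\Pi$ is the unique solution of the Lyapunov equation
\begin{equation}\label{eq:lyap}
F\Pi+\Pi F^\top+q\,\Theta+\Gamma\tilde\Theta\Gamma^\top=0 .
\end{equation}
Finally we define
$$
C_q=q\tr(Z\Theta)+\tr(K^\top RK\,\Pi_q),\qquad \hat C_q=q\tr(\hat Z\Theta)+\tr(K^\top RK\,\Pi_q).
$$
If $\lambda>0$ then $C_0>0$, because a stabilizing gain cannot vanish on $\TT_+$.

\subsection{Main Results}

\begin{theorem}\label{thm:sharp}
Assume \ref{A1}--\ref{A4}. Let $\rho=\rho_N\to\infty$ with $\rho/N\to q\in[0,\infty)$, and suppose that one of the following holds:
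\begin{enumerate}[label={\normalfont(\roman*)}]
\item $q=0$, $E$ is hyperbolic, and $\rho/\log N\to\infty$;
\item $q=0$ and all eigenvalues of $E$ have positive real part;
\item $q>0$.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\rho\,\big(\cV^N(\rho)-v\big)=C_q,
\end{equation}
and the restarted Kalman policy of Section \ref{sec:policy} attains this limit.

Moreover, for any policies with $J[\alpha^N]-v=O(1/\rho)$, the filter \eqref{eq:filter} satisfies
\begin{equation}\label{eq:bayes}
\lim_{N\to\infty}\limsup_{T\to\infty}\ \rho^{1/2}\av{\,\big|\Ex[x_t|\cG_t]-\hat x_t\big|\,}_T=0 .
\end{equation}
If these policies attain the limit \eqref{eq:main}, then also $\lim_N\limsup_T\rho^{1/2}\av{|u+K\hat x|}_T=0$.
\end{theorem}

\begin{theorem}\label{thm:orders}
Assume \ref{A1}--\ref{A4}, and let $E$ be hyperbolic with $\lambda>0$. There are $c,C>0$ such that for all large $N$ and all $0\le\rho\le cN$,
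$$
\frac{c}{\rho+\log N}\le\cV^N(\rho)-v\le\frac{C}{1+\rho}.
$$
In the same range of $N$ and $\rho$:
\begin{enumerate}[label={\normalfont(\alph*)}]
\item if $\tr E>0$, then $\cV^N(\rho)-v\geq c/(1+\rho)$;
\item if $\tr E<0$ and \ref{A5} holds, then $\cV^N(\rho)-v\le C/(\rho+\log N)$.
\end{enumerate}
\end{theorem}

Since $L$ is a cost per agent, a price $\kappa$ for each unit of testing rate adds $\kappa\rho/N$ to the cost.

\begin{corollary}\label{cor:sqrt}
Assume \ref{A1}--\ref{A4}, let $E$ be hyperbolic with $\lambda>0$, and let $\kappa>0$. Then
$$
\inf_{\rho\geq0}\Big\{\cV^N(\rho)+\frac{\kappa\rho}{N}\Big\}=v+(2+o(1))\sqrt{\kappa\, C_0/N}.
$$
Rates that attain the infimum up to $o(N^{-1/2})$ satisfy $\rho\sim\sqrt{C_0N/\kappa}$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:sharp}(i) at $\rho=\sqrt{C_0N/\kappa}$ gives the upper bound. By Lemma \ref{lem:rotate}, $\cV^N\geq v-C/N$, so nearly optimal rates are at most $C\sqrt N$. By Theorem \ref{thm:orders} they are at least $c\sqrt N$. Theorem \ref{thm:sharp}(i) therefore applies to them, and it remains to minimize $C_0/\rho+\kappa\rho/N$.
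\end{proof}

\section{The restarted Kalman policy}\label{sec:policy}

Fix a small $\delta>0$. The policy repeats the following epoch. It first runs a program that maps $\Delta$ into $\{|x|\le\delta/2\}$. It then starts \eqref{eq:filter} from zero, with $-K\hat x_t$ in place of $u_t$, and runs it for a time $\rho^2$. During this second phase it applies $A^*-K\hat x_{t-}$ when that value lies in $\cA$, and $A^*$ otherwise.

\begin{proposition}\label{prop:upper}
Assume \ref{A1}--\ref{A4}, and fix $q\geq0$, with $E$ hyperbolic if $q=0$. If $\delta$ is small enough, this policy satisfies $\hat J\le C/\rho$ for $1\le\rho\le N$. If $\rho\to\infty$ and $\rho/N\to q$, then $\rho\hat J\to\hat C_q$.
\end{proposition}
\begin{proof}
Since $\hat L$ is bounded, we may assume that $\rho$ is large. We estimate one epoch, uniformly in its initial state. The first phase costs $O(1)$. By \eqref{eq:lln} it ends in $\{|x|\le\delta\}$ with probability $1-O(\rho^{-2})$.

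Count time from the start of the second phase, and let $y=(x,x-\hat x)$. While $|y|$ is small,
$$
dy=\big(\mathbf Ay+O(|y|^2)\big)dt+d\mathbf M,\qquad
\mathbf A=\begin{pmatrix}E-BK&BK\\0&F\end{pmatrix},\qquad
\mathbf M=\begin{pmatrix}M\\M-\Gamma\tilde M\end{pmatrix},
$$
and $\mathbf A$ is Hurwitz. Let $\bar y_t=\int_0^te^{(t-s)\mathbf A}d\mathbf M_s$. By \eqref{eq:mart}, the supremum of $|\bar y|$ over any unit interval has $L^p$ norm at most $C_p\rho^{-1/2}$. Taking $p=24$, we see that
$$
|x_0|\le\delta,\qquad\sup_{t\le\rho^2}|\bar y_t|\le\rho^{-1/3}
$$
outside an event of probability $O(\rho^{-2})$. That event contributes $O(1)$ to the expected cost of the epoch.

Off this event, $w=y-\bar y$ solves $\dot w=\mathbf Aw+O(|w|^2+\rho^{-2/3})$ as long as it is small. For small $\delta$, a quadratic Lyapunov function for $\mathbf A$ shows that $|w_t|\le C(\delta e^{-ct}+\rho^{-2/3})$ for all $t\le\rho^2$. Write $\bar y=(\bar x,\bar e)$ and $\bar u=-K(\bar x-\bar e)$. Taylor expansion and the moment bounds give
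$$
\Ex\int_0^{\rho^2}\hat L\,dt=\Ex\int_0^{\rho^2}\hat L_2(\bar x,\bar u)\,dt+O(\rho^{5/6}).
$$
The right side is $O(\rho)$, which proves the first claim.

The bounded matrix $\rho\,\Ex[\bar y_t\bar y_t^\top]$ solves a Lyapunov differential equation, forced by $\rho$ times the expected covariation rate of $\mathbf M$. If $\rho/N\to q$, the time average of the forcing converges to its value at $(S^*,A^*)$, with $q$ in place of $\rho/N$. Averaging the equation over $[0,\rho^2]$ and using \eqref{eq:lyap}, we obtain
$$
\rho\av{\bar e\bar e^\top}\to\Pi,\qquad \rho\av{2\bar x\cdot\hat Z(E\bar x+B\bar u)}\to-q\tr(\hat Z\Theta).
$$
Since $\bar u+K\bar x=K\bar e$, identity \eqref{eq:square} gives $\rho\av{\hat L_2(\bar x,\bar u)}\to\hat C_q$.
\end{proof}

\begin{remark}
If $E$ is Hurwitz, the same proof applies to the constant control $A^*$, with $y=x$ and a second phase of length $N^2$. With Lemma \ref{lem:rotate} it gives $|\cV^N(\rho)-v|\le C/N$ for every $\rho\geq0$.
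\end{remark}

\section{The information carried by the tests}

In this section we assume \ref{A1}--\ref{A3} and fix a policy and a horizon $T\geq N^2$. A \emph{forecast} is a predictable functional $h_t\in(0,\infty)^{\tilde l}$ of the record that is bounded above and away from zero. We define
$$
\cI=\inf_h\ \rho\,\av{\cK(\tilde b(\Sigma),h)},\qquad
\cK(z,h)=\sum_\upsilon\Big(z^\upsilon\log\frac{z^\upsilon}{h^\upsilon}-z^\upsilon+h^\upsilon\Big).
$$
We have $0\le\cK(z,h)\le\sum_\upsilon(z^\upsilon-h^\upsilon)^2/h^\upsilon$. The constant forecast $\tilde b(S^*)$ therefore gives
\begin{equation}\label{eq:crude}
\cI\le C\rho\,\av{\hat L}.
\end{equation}
Lower bounds on $\cI$ will come from estimates for deterministic controls, through the next lemma.

\begin{lemma}\label{lem:transfer}
Let $\Psi$ be an integrable functional of the path $\Sigma$ and the record on $[0,T]$. Suppose that for each fixed record, the process driven by the corresponding program satisfies $\Ex\,e^\Psi\le e^\Lambda$. Then under the policy, $\Ex\Psi\le T\cI+\Lambda$.
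\end{lemma}
\begin{proof}
Given a forecast $h$, let $\mathbb Q$ be the law under which the tests have intensities $\rho h_t$, while the policy and the transition rates are unchanged. Under $\mathbb Q$ the record is generated independently of $\Sigma_0$ and of the noise driving the agents. Conditioning on it gives $\Ex_{\mathbb Q}\,e^\Psi\le e^\Lambda$. By the likelihood formula for point processes \cite[Chapter VI]{Bremaud}, the relative entropy of the true law with respect to $\mathbb Q$ is $T\rho\av{\cK(\tilde b(\Sigma),h)}$. The Gibbs variational inequality bounds $\Ex\Psi$ by this entropy plus $\log\Ex_{\mathbb Q}\,e^\Psi$.
\end{proof}

\subsection{Growth of Volume}
The first bound is a lattice form of the volume-growth argument \cite{GKY}, in the style of fluctuation relations with feedback \cite{SU}. For a function $g$ of the state, write $g^{(j)}(S)=g(S-\nu_j/N)$. We set $f_j=0$ outside $\Delta$.

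\begin{lemma}\label{lem:volume}
Let $\theta_j(t,S)$ be bounded and, for each $S$, a predictable functional of the record. Then, with all functions evaluated at $(t,\Sigma_t,\alpha_t)$,
\begin{equation}\label{eq:tilt}
\cI\geq\sum_j N\av{f_j\,(1+\theta_j)-f_j^{(j)}e^{\theta_j^{(j)}}}-\frac{d\log(N+1)}{T}.
\end{equation}
In particular,
\begin{equation}\label{eq:volume}
\cI\geq\tr E-C\big(\av{\hat L}^{1/2}+N^{-1}\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $Y^j$ count the transitions of type $j$, and set
$$
\Psi_t=\sum_j\int_0^t\theta_j(s,\Sigma_{s-})\,dY^j_s+\sum_j\int_0^tN\big(f_j-f_j^{(j)}e^{\theta_j^{(j)}}\big)\,ds .
$$
For a fixed record, the forward equation for $w_t(S)=\Ex[e^{\Psi_t};\Sigma_t=S]$ is
$$
\partial_tw=\sum_jNf_j^{(j)}e^{\theta_j^{(j)}}\big(w^{(j)}-w\big).
$$
The maximum principle gives $w\le1$, so $\Ex\,e^{\Psi_T}\le(N+1)^d$. Lemma \ref{lem:transfer} and compensation of the jumps give \eqref{eq:tilt}.

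Now take $\theta_j=0$. The term $N(f_j-f_j^{(j)})$ is bounded if $S-\nu_j/N\in\Delta$ and is nonnegative otherwise. Near $S^*$ it equals $D_Sf_j[\nu_j]+O(1/N)$, and $\sum_jD_Sf_j[\nu_j]=\tr D_Sb$. The sum over $j$ is thus at least $\tr E-C(|x|+|u|+N^{-1})$ everywhere. This proves \eqref{eq:volume}.
\end{proof}

\subsection{Escape from a Saddle}
At a saddle we need $\lambda$ in place of $\tr E$. For small autonomous diffusions the escape rate $\lambda$ goes back to Kifer \cite{Kifer}. We require a bound for the jump process that is uniform over small controls.

\begin{lemma}\label{lem:escape}
Let $E$ be hyperbolic with $\lambda>0$, and let $\eps>0$. There are $\eta,p,C>0$ such that for all large $N$, all $n\geq1$, all initial states, and all programs with $\int_0^n|u_t|^2dt\le\eta^2$,
$$
\Pb\big(|x_k|\le\eta\ \text{ for }k=0,\dots,n\big)\le CN^{p/2}e^{-(\lambda-2\eps)n}.
$$
\end{lemma}
\begin{proof}
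We may use an inner product for which $\TT_+\perp\TT_-$, $\|e^{E_-}\|\le1$ and $\|e^{-E_+}\|\le\vartheta<1$. Subscripts $\pm$ denote components.

\emph{Step 1: distance to the stable manifold.} On $\{|x|\le\eta\}$, the flow map from time $k$ to time $k+1$ has the form $\phi_k(x)=e^Ex+r_k(x)$, where the supremum and the Lipschitz constant of $r_k$ are $O(\eta)$. Extend $r_k$ to $\TT$ by composing it with the projection onto this ball. Put $w_n=0$, and define $w_k:\TT_-\to\TT_+$ backward in $k$ by letting $w_k(x_-)$ be the fixed point of
$$
x_+\mapsto e^{-E_+}\big(w_{k+1}(\phi_k(x)_-)-r_k(x)_+\big).
$$
Suppose that the supremum and the Lipschitz constant of $w_{k+1}$ are at most $C_1\eta\le 1$. For small $\eta$ the map is then a contraction, and the same two quantities for $w_k$ are at most $\vartheta C_1\eta+C\eta$. With $C_1=C/(1-\vartheta)$, the bound holds for all $k$. By construction $\phi_k$ maps the graph of $w_k$ into the graph of $w_{k+1}$.

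Let $y_k=N^{1/2}\big(x_{k,+}-w_k(x_{k,-})\big)$ and $\zeta_k=N^{1/2}(x_{k+1}-\phi_k(x_k))$. Comparing $x_k$ with the point of the graph above $x_{k,-}$, we get
\begin{equation}\label{eq:ar}
y_{k+1}=e^{E_+}y_k+\zeta_{k,+}+O\big(\eta\,(|y_k|+|\zeta_k|)\big).
\end{equation}
Condition on a value of $x_k$ with $|x_k|\le\eta$. All moments of $\zeta_k$ are bounded, by \eqref{eq:lln}. Let $N\to\infty$ and $\eta\to0$ along any sequence of such states and programs. By the martingale central limit theorem \cite[Theorem 7.1.4]{EK}, the increments of $N^{1/2}M$ on $[k,k+1]$ converge to a Brownian motion $W$ with covariance $\Theta$. The Jacobians of the drift along the path converge to $E$ in $L^1$ in time. Hence $\zeta_k$ converges in law to $\zeta=\int_0^1e^{(1-s)E}dW_s$.

\emph{Step 2: a Lyapunov function.} Let $\Theta_+>0$ be the covariance of $W_+$, and let $\Xi>0$ solve $E_+\Xi+\Xi E_+^\top=\Theta_+$. The function $U_0(y)=\exp(-\frac12y\cdot\Xi^{-1}y)$ satisfies
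$$
E_+y\cdot DU_0+\tfrac12\tr(\Theta_+D^2U_0)=-\lambda U_0,
$$
so $\Ex\,U_0(e^{E_+}y+\zeta_+)=e^{-\lambda}U_0(y)$. Choose $p$ with $\vartheta^p<e^{-\lambda}$ and let $U_1(y)=(1+|y|)^{-p}$. Outside some ball we have $\Ex\,U_1(e^{E_+}y+\zeta_+)\le e^{-\lambda}U_1(y)$, and on that ball $U_0$ is bounded below. For small $c_1>0$, the function $U=U_0+c_1U_1$ therefore satisfies
$$
\Ex\,U(e^{E_+}y+\zeta_+)\le e^{-\lambda+\eps}U(y)\qquad\text{for all }y\in\TT_+ .
$$

\emph{Step 3: perturbation.} We claim that for large $N$ and small $\eta$,
\begin{equation}\label{eq:super}
\Ex[U(y_{k+1})|\cF_k]\le e^{-\lambda+2\eps}U(y_k)\qquad\text{on }\{|x_k|\le\eta\}.
\end{equation}
Otherwise there are counterexamples with $N\to\infty$ and $\eta\to0$. Along a subsequence, either $y_k$ converges or $|y_k|\to\infty$. The first case contradicts Steps 1 and 2, since $U$ is bounded, continuous and positive. In the second case $U(y_k)\sim c_1|y_k|^{-p}$. For each small $s>0$, \eqref{eq:ar} and the moment bounds give $|y_{k+1}|\geq(\vartheta^{-1}-s)|y_k|$ outside an event of probability $o(|y_k|^{-p})$. So the ratio $\Ex[U(y_{k+1})|\cF_k]/U(y_k)$ has upper limit at most $\vartheta^p$, again a contradiction.

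Iterate \eqref{eq:super}. The function $U$ is bounded, and on the event in the statement $U(y_n)\geq cN^{-p/2}$. The lemma follows.
\end{proof}

\begin{proposition}\label{prop:saddle}
Let $E$ be hyperbolic with $\lambda>0$, and let $0<\eps<\lambda/4$. For all large $N$,
$$
\cI\geq\lambda-4\eps-C_\eps\,(\log N)\av{\hat L}.
$$
\end{proposition}
\begin{proof}
Choose an integer $n$ of order $\log N$ for which the bound in Lemma \ref{lem:escape} is at most $e^{-(\lambda-3\eps)n}$. Take $\lfloor T/n\rfloor$ consecutive blocks of length $n$, starting at time zero. Call a block good if $\int|u|^2\le\eta^2$ over the block and $|x|\le\eta$ at all its integer times. Let $\Psi$ be $(\lambda-3\eps)n$ times the number of good blocks. For a fixed record, the Markov property and Lemma \ref{lem:escape} give $\Ex\,e^\Psi\le2^{T/n}$.

The number of bad blocks is at most $\eta^{-2}\big(\int_0^T|u|^2dt+2\sum_{k\le T}|x_k|^2\big)$. For $k\geq1$, write $x_k=x_s+\int_s^kb\,dt+M_k-M_s$ and average over $s\in[k-1,k]$. Since $|b|^2\le C\hat L$, this gives
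$$
\Ex|x_k|^2\le C\,\Ex\int_{k-1}^k\hat L\,dt+C/N .
$$
Under the policy, the expected number of bad blocks is thus at most $C_\eps T(\av{\hat L}+N^{-1})$. Lemma \ref{lem:transfer} yields
$$
\cI\geq(\lambda-3\eps)\Big(1-\frac nT-C_\eps\, n\big(\av{\hat L}+N^{-1}\big)\Big)-\frac{\log2}{n},
$$
which implies the claim.
\end{proof}

\section{Optimality of the Kalman filter}

Throughout this section the hypotheses of Theorem \ref{thm:sharp} are in force. We fix any sequence of policies and horizons $T=T_N\geq N^2$ with
\begin{equation}\label{eq:apriori}
\av{\hat L}=O(1/\rho).
\end{equation}
Constants may depend on the bound in \eqref{eq:apriori}. Subtracting \eqref{eq:filter} from the equation for $x$ gives
\begin{equation}\label{eq:split}
x_t-\hat x_t=\rho^{-1/2}\fe_t+r_t,\qquad \fe_t=\rho^{1/2}\int_0^te^{(t-s)F}(dM_s-\Gamma\,d\tilde M_s),
\end{equation}
where $r_t=e^{tF}x_0+\int_0^te^{(t-s)F}O(|x_s|^2+|u_s|^2)\,ds$. Thus $r$ is bounded and $\av{|r|}\le C/\rho$. We also have
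\begin{equation}\label{eq:e}
\sup_t\Ex|\fe_t|^4\le C,\qquad\av{\fe\,\fe^\top}\to\Pi,\qquad\Ex[\fe_{t+s}|\cF_t]=e^{sF}\fe_t .
\end{equation}
The first statement follows from \eqref{eq:mart}, and the third from the martingale property. For the second, average the differential equation for $\Ex[\fe_t\fe_t^\top]$ and use \eqref{eq:lyap} together with $\av{|x|+|u|}\to0$.

The bound \eqref{eq:apriori} allows excursions of size one during a fraction $1/\rho$ of the time. Hence $\rho^{1/2}r$ tends to zero in $L^1$ but need not do so in $L^2$, and we will have to truncate. Fix a smooth odd function $\chi$ with $0\le\chi'\le1$ that equals the identity on $[-1,1]$ and is constant on $[2,\infty)$.

\subsection{Equality in the Information Bound}

\begin{lemma}\label{lem:lower}
We have $\liminf_N\cI\geq\frac12\tr(H\Pi)$.
\end{lemma}
\begin{proof}
We use \eqref{eq:trace}. In case (i) the claim follows from Proposition \ref{prop:saddle}, or is trivial if $\lambda=0$. In case (ii) it follows from \eqref{eq:volume}.

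In case (iii), put $\eta=N^{-1/4}$ and apply \eqref{eq:tilt} with
$$
\theta_j(t,S)=\eta\,\chi\big(\eta^{-1}q\,\nu_j\cdot\Pi^{-1}(S-S^*-\hat x_{t-})\big).
$$
The $j$th integrand in \eqref{eq:tilt} equals
$$
N\big(f_j-f_j^{(j)}\big)e^{\theta_j^{(j)}}+Nf_j\big(e^{\theta_j}-e^{\theta_j^{(j)}}\big)-Nf_j\big(e^{\theta_j}-1-\theta_j\big).
$$
Let $k_j=q\,f_j(S^*,A^*)\,\nu_j\cdot\Pi^{-1}\nu_j$. We have $|\theta_j|\le2\eta$, and $(x-\hat x)/\eta\to0$ in measure. The first term is bounded below and tends in measure to $D_Sf_j(S^*,A^*)[\nu_j]$. The second is bounded and tends in measure to $k_j$.

For the third, \eqref{eq:split} gives $N\theta_j^2\le C(|\fe|^2+N\eta|r|)$, and $\av{N\eta|r|}\to0$. So $N\theta_j^2$ is uniformly integrable. Also $N\theta_j^2-q(\nu_j\cdot\Pi^{-1}\fe)^2\to0$ in measure. By \eqref{eq:e}, the average of $Nf_j(e^{\theta_j}-1-\theta_j)$ tends to $k_j/2$. Summing over $j$ gives $\liminf\cI\geq\tr E+\frac q2\tr(\Theta\Pi^{-1})$.
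\end{proof}

\begin{lemma}\label{lem:forecast}
Let $g=g^N$ be predictable functionals of the record with values in $\R^{\tilde l}$, bounded uniformly in $N$. Then
$$
\cI\le\tfrac12\av{|\tilde E\fe-g|^2_{\tilde\Theta^{-1}}}+o(1).
$$
\end{lemma}
\begin{proof}
Write $z_t=\tilde b(\Sigma_t)$, and start from $\check h_t=\tilde b(S^*)+\tilde E\hat x_{t-}+\rho^{-1/2}g_t$. By \eqref{eq:split},
$$
z-\check h=\rho^{-1/2}(\tilde E\fe-g)+r',\qquad\av{|r'|}\le C/\rho .
$$
We protect this forecast against excursions with the moving average
$$
\bar z_t=\rho^{1/3}\big(\Upsilon_{t-}-\Upsilon_{(t-\rho^{-1/3})-}\big),
$$
where $\Upsilon=0$ at negative times. By \eqref{eq:mart}, $\|\bar z_t-z_t\|_{L^p}\le C_p\rho^{-1/3}$ for $t\geq1$. Put $\eta=\rho^{-1/4}$. The exceptional set $\{|\bar z-z|>\eta\}$ then has measure $O(\rho^{-2})$.

Define $h^\upsilon$ by projecting $\check h^\upsilon$ first onto $[\bar z^\upsilon-\eta,\bar z^\upsilon+\eta]$ and then onto $[\eta,1+\max\tilde b^\upsilon]$. This is a forecast. Fix a small $\delta>0$, and split $\rho\av{\cK(z,h)}$ into three parts.

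On the exceptional set $\cK\le C\log\rho$, so its contribution is $o(1)$.

Off that set $|z^\upsilon-h^\upsilon|\le2\eta$ and $h^\upsilon\geq\eta$, so $\cK\le C\eta$. The part where $|x|>\delta$ has measure at most $C/(\rho\delta^2)$, and it contributes $O(\eta/\delta^2)=o(1)$.

On the remaining part, the first projection is onto an interval that contains $z^\upsilon$, and the second has no effect for large $N$. Therefore
$$
\rho^{1/2}|z^\upsilon-h^\upsilon|\le\rho^{1/2}\min\big\{|z^\upsilon-\check h^\upsilon|,2\eta\big\}\le|(\tilde E\fe-g)^\upsilon|+(2\rho\,\eta\,|r'|)^{1/2},
$$
and the last term tends to zero in $L^2$. Taylor's formula gives $\cK\le\frac12(1+C\delta+C\eta)|z-h|^2_{\tilde\Theta^{-1}}$ on this part. Let $N\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proposition}\label{prop:orth}
We have $\av{\,|\Ex[\fe_t|\cG_t]|^2\,}\to0$.
\end{proposition}
\begin{proof}
By \eqref{eq:e}, $\av{|\tilde E\fe|^2_{\tilde\Theta^{-1}}}\to\tr(H\Pi)$. Let $g$ be as in Lemma \ref{lem:forecast}, and apply that lemma to $s\,\tilde\Theta g$ with $s\in\R$. Together with Lemma \ref{lem:lower}, it gives
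$$
\limsup_N\ s\av{g\cdot\tilde E\fe}\le Cs^2 .
$$
Letting $s\to0$ from both sides, we find that $\av{g\cdot\tilde E\fe}\to0$ for every such $g$.

Apply this to the delayed process $g_{t-\tau}\mathbf 1_{t>\tau}$. By the last identity in \eqref{eq:e}, $\av{g\cdot\tilde Ee^{\tau F}\fe}\to0$ for each $\tau\geq0$. The pair $(F,\tilde E)$ is observable, because $F=E-\Gamma\tilde E$. So there are finitely many times $\tau_i$ and matrices $D_i$ with $\sum_iD_i\tilde Ee^{\tau_iF}=I$. It follows that $\av{g\cdot\fe}\to0$ for all uniformly bounded predictable functionals $g$ with values in $\TT$.

Take for $g_t$ a predictable version of the unit vector in the direction of $\Ex[\fe_t|\cG_t]$. This gives convergence in $L^1$, and the fourth moment bound gives convergence in $L^2$.
\end{proof}

\subsection{The Separation Principle}

\begin{proposition}\label{prop:cost}
We have $\liminf_N\rho\av{\hat L}\geq\hat C_q$. If $\rho\av{\hat L}\to\hat C_q$, then $\rho^{1/2}\av{|u+K\hat x|}\to0$.
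\end{proposition}
\begin{proof}
Let $\delta=\rho^{-1/4}$ and $\psi(x)=\delta^2\chi(x\cdot\hat Zx/\delta^2)$. The Hessian of $\psi$ is bounded uniformly in $N$. The set
$$
\cO=\big\{x\cdot\hat Zx\le\delta^2/2,\quad|u|\le\delta^{1/2},\quad|r|\le\rho^{-3/4}\big\}
$$
has measure tending to one. The generator applied to $\psi$ differs from $D\psi\cdot b$ by $O(1/N)$ everywhere, and by exactly $N^{-1}\tr(\hat Z\,\Theta(\Sigma,\alpha))$ on $\cO$. Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
\rho\av{D\psi\cdot b}\to-q\tr(\hat Z\Theta).
\end{equation}

Next write
$$
\hat L+D\psi\cdot b=(1-\chi')\hat L+\chi'\,(\hat L+2x\cdot\hat Zb).
$$
Where $\chi'>0$ we have $|x|\le C\delta$. If there $|u|>\delta^{1/2}$, the last bracket is nonnegative for large $N$, by \ref{A2}. If $|u|\le\delta^{1/2}$, it is at least $|u+Kx|_R^2-C\delta^{1/2}\hat L$, by \eqref{eq:square}. Thus
\begin{equation}\label{eq:point}
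\hat L+D\psi\cdot b\geq\mathbf 1_{\cO}\,|u+Kx|_R^2-C\delta^{1/2}\hat L .
\end{equation}

The process $g=\rho^{1/2}(u+K\hat x)$ is adapted to $(\cG_t)$. It is bounded in $L^2$, by \eqref{eq:apriori}, \eqref{eq:split} and $\av{|r|^2}\le C\av{|r|}$. On $\cO$ we have $\rho^{1/2}(u+Kx)=g+K\fe+O(\rho^{-1/4})$. Proposition \ref{prop:orth} gives $\av{g\cdot RK\fe}\to0$, and \eqref{eq:e} gives $\av{(1-\mathbf 1_{\cO})|\fe|^2}\to0$. Combining these facts with \eqref{eq:dynkin} and \eqref{eq:point}, we obtain
$$
\rho\av{\hat L}\geq q\tr(\hat Z\Theta)+\tr(K^\top RK\,\Pi)+\av{\mathbf 1_{\cO}|g|_R^2}+o(1).
$$
This proves the first claim. If $\rho\av{\hat L}\to\hat C_q$, then $g\to0$ in measure, and hence in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By Proposition \ref{prop:upper} and Lemma \ref{lem:rotate}, the restarted Kalman policy has $\rho(J-v)\to\hat C_q+q\tr(Z_0\Theta)=C_q$.

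Let $\alpha^N$ be any policies with $J[\alpha^N]-v=O(1/\rho)$. By Lemma \ref{lem:rotate}, $\hat J[\alpha^N]=O(1/\rho)$. For all sufficiently large $T_N$ we have $\av{\hat L}_{T_N}\le\hat J[\alpha^N]+N^{-2}$, so \eqref{eq:apriori} holds. Proposition \ref{prop:cost} and Lemma \ref{lem:rotate} give $\liminf\rho(J[\alpha^N]-v)\geq C_q$. This proves \eqref{eq:main}.

We may choose $T_N$ so that the upper limit in $T$ in \eqref{eq:bayes} is attained up to $o(1)$. Then \eqref{eq:bayes} follows from \eqref{eq:split} and Proposition \ref{prop:orth}. The last assertion follows in the same way from Proposition \ref{prop:cost}.
\end{proof}

\section{Control without observations}

A saddle with negative trace contracts volume. We show that a bounded manoeuvre, made once in a time of order $\log N$, can share this contraction among all directions. The next lemma adapts the argument of \cite{BV} to loops.

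\begin{lemma}\label{lem:loops}
Assume \ref{A1}, \ref{A5}, $d\geq2$ and $\tr E<0$. There is $s_0\geq1$ such that for every $s\geq s_0$ there is a loop $\mathcal L_s$ with length in $[s,Cs]$ and monodromy of norm at most $1/4$. Its trajectory from $S^*$ rests at $(S^*,A^*)$ outside a set of times of measure at most $C$.
\end{lemma}
\begin{proof}
\emph{Step 1: turning in bounded time.} Let $\mathcal H_\tau$ be the closure of the set of monodromies of loops of length at most $\tau$. It is a compact set of invertible matrices. Let $\mathbf P$ be the projective space of $\TT$. By \ref{A5}, the closed sets $\{(\ell,\Omega\ell):\ell\in\mathbf P,\ \Omega\in\mathcal H_n\}$, $n\geq1$, cover $\mathbf P\times\mathbf P$. By Baire's theorem, one of them contains a product $O\times O'$ of nonempty open sets. By \ref{A5} and compactness, finitely many preimages of $O$ under monodromies cover $\mathbf P$, and so do finitely many images of $O'$. Composing, we find $\tau_0$ such that any line is mapped to any other by an element of $\mathcal H_{\tau_0}$.

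\emph{Step 2: doubling.} For an invertible matrix $D$ put
$$
X(D)=\sum_{k=1}^{d-1}\Big(\log\|\wedge^kD\|-\frac kd\log|\det D|\Big).
$$
Each summand is nonnegative, so $\log\|D\|\le d^{-1}\log|\det D|+X(D)$. Write the singular value decomposition as $D\xi_i=s_i\xi_i'$ with $s_1\geq\dots\geq s_d$. Choose $k$ to maximize $g=\log(s_k/s_{k+1})$. Then $X(D)\le d^3g$.

Choose $\Omega\in\mathcal H_{\tau_0}$ with $\Omega\xi_k'\in\R\xi_{k+1}$. In the wedge bases, the entries of $\wedge^k(D\Omega D)$ are $s_Is_{I'}\det(\xi_{i'}\cdot\Omega\xi_i')_{i'\in I',i\in I}$, where $s_I=\prod_{i\in I}s_i$. The entry with $I=I'=\{1,\dots,k\}$ vanishes, since one column of the determinant is zero. Hence
$$
\|\wedge^k(D\Omega D)\|\le Ce^{-g}\|\wedge^kD\|^2 .
$$
For the other exterior powers we use submultiplicativity, and we obtain
$$
X(D\Omega D)\le(2-d^{-3})X(D)+C .
$$
After increasing $C$ by one, we may by continuity take $\Omega$ to be the monodromy of an actual loop of length at most $\tau_0$.

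\emph{Step 3: iteration.} Start from the loop that applies $A^*$ for a time $s$. Its monodromy $e^{sE}$ has $X(e^{sE})\le C_2s$. After $n$ doublings we have a loop made of $2^n$ such rests and $2^n-1$ turns. Its monodromy $D_n$ satisfies
$$
\log\|D_n\|\le\big(2^nd^{-1}\tr E+(2-d^{-3})^nC_2\big)s+C(n).
$$
Fix $n$ so that the coefficient of $s$ is negative, and then take $s_0$ large.
\end{proof}

\begin{proposition}\label{prop:blind}
Assume \ref{A1}, \ref{A2}, \ref{A4}, \ref{A5}, $d\geq2$ and $\tr E<0$. For large $N$ there is a deterministic periodic control with $\hat J\le C/\log N$.
\end{proposition}
\begin{proof}
Choose $C_3$ so that, along $\mathcal L_s$, the first two derivatives of the flow are at most $e^{C_3s}$ and the right side of \eqref{eq:lln} for $p=2$ is at most $e^{C_3s}N^{-1/2}$. Put $s_N=(\log N)/(16C_3)$. Fix $\delta>0$ such that the flow map of $\mathcal L_{s_0}$ at least halves $|x|$ on $\{|x|\le\delta\}$.

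One period consists of three phases: a program that maps $\Delta$ into $\{|x|\le\delta/2\}$, then $\lceil\log N\rceil$ copies of $\mathcal L_{s_0}$, and then $\lceil\log N\rceil$ copies of $\mathcal L_{s_N}$. Its length is of order $(\log N)^2$.

By \eqref{eq:lln}, each program in the first two phases deviates from its flow by at most $N^{-1/3}$, except with probability $O(N^{-1/3})$. If no larger deviation occurs, these phases end in $\{|x|\le N^{-1/4}\}$. They cost $O(\log N)$.

From this ball, the flow of $\mathcal L_{s_N}$ ends within $\frac14N^{-1/4}+N^{1/16}N^{-1/2}$ of $S^*$. The agents deviate from the flow by at most $\frac12N^{-1/4}$, except with probability $O(N^{-3/8})$. They then return to the ball, and meanwhile they stay within $2N^{-3/16}$ of the trajectory started at $S^*$. By Lemma \ref{lem:loops}, such a loop has $\int\hat L\,dt\le C$.

Whatever its initial state, a period thus has expected cost at most $C\log N+C(\log N)^3N^{-1/3}$. Dividing by its length gives the claim.
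\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:orders}]
Let $\hat\cV=\inf_\alpha\hat J[\alpha]$. Proposition \ref{prop:saddle} with $\eps=\lambda/8$ and \eqref{eq:crude} give $\lambda/2\le C(\rho+\log N)\hat\cV$. Proposition \ref{prop:upper} and the boundedness of $\hat L$ give $\hat\cV\le C/(1+\rho)$.

If $\tr E>0$, then \eqref{eq:crude} and \eqref{eq:volume} give $\tr E\le C(\rho\hat\cV+\hat\cV^{1/2}+N^{-1})$, so $\hat\cV\geq c/(1+\rho)$. If $\tr E<0$, then $d\geq2$ because $\lambda>0$. Under \ref{A5}, Proposition \ref{prop:blind} gives $\hat\cV\le C/\log N$, and hence $\hat\cV\le C/(\rho+\log N)$.

Finally, $\cV^N(\rho)-v=(1+o(1))\hat\cV+O(1/N)$ by Lemma \ref{lem:rotate}. The last term is absorbed when $\rho\le cN$ with $c$ small.
\end{proof}

In case (b) with $1\ll\rho\ll\log N$, we have $\rho(\cV^N(\rho)-v)\to0$. The restarted Kalman policy has $\rho(J-v)\to C_0>0$, by Proposition \ref{prop:upper}. Its excess cost is therefore larger than that of the periodic control by an unbounded factor.

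\section{Examples}

\subsection{Ising Dynamics}
In the Ising example of \cite{Palmer} the agents interact through the cost. Here they interact through the dynamics. Each agent has a spin $\pm1$, the mean spin is $x$, and the control is a field $a\in[-\bar a,\bar a]$. An agent moves to the state $\pm1$ at rate $\frac12(1\pm\tanh(\mathbf Jx+a))$, so that
$$
b(x,a)=\tanh(\mathbf Jx+a)-x .
$$
A test reveals the spin of a uniformly chosen anonymous agent. We take $\mathbf J>1$, so the uncontrolled population polarizes, and $L=x^2+\mathbf k\,a^2$ with $\mathbf k>0$.

Assumptions \ref{A1}--\ref{A3} hold at $(0,0)$ with $\varphi=0$. In the coordinate $x$,
$$
E=\mathbf J-1,\qquad B=H=1,\qquad R=\mathbf k,\qquad K=E+\sqrt{E^2+1/\mathbf k},\qquad\Pi_0=2E .
$$
For large $\bar a$, the field $\bar a$ contracts $[-1,1]$ toward one positive point, and the field $-\bar a$ carries that point to $0$ in finite time. This gives \ref{A4}. By Theorem \ref{thm:sharp}(ii), whenever $1\ll\rho\ll N$,
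$$
\cV^N(\rho)\sim\frac{2\,\mathbf k\,(\mathbf J-1)}{\rho}\Big(\mathbf J-1+\sqrt{(\mathbf J-1)^2+1/\mathbf k}\Big)^2 .
$$
To leading order, the cost depends on the number of agents polled per unit time and not on the size of the population.

\subsection{Added Transition Rates}
Let $\beta_0(\sigma,\gamma,S)$ be any smooth positive rates, and let $S^*$ be an interior equilibrium of their drift. Suppose that
$$
\beta=\beta_0+a^{\sigma\gamma},\qquad a^{\sigma\gamma}\in[-\min\beta_0,\bar a],\qquad\tilde b(S)=S,\qquad L=|S-S^*|^2+|a|^2 .
$$
Any affine map $w:\Delta\to\TT$ is added to the drift by the choice $a^{\sigma\gamma}=w(\delta_\sigma)^\gamma$. In particular $B$ is onto, and \ref{A1}--\ref{A3} hold with $A^*=0$ and $\varphi=0$.

For $w(S)=(D-kI)(S-S^*)$ with $D$ in a bounded set, these rates are positive when $k$ is large. They are then admissible when $\bar a$ is large. With $D=0$ the flow contracts $\Delta$ to $S^*$, which gives \ref{A4}. With $E+D$ skew-symmetric we obtain loops whose monodromies are positive multiples of arbitrary rotations, which gives \ref{A5}. All the assumptions therefore hold for large $\bar a$, whatever the interaction $\beta_0$.

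As an instance, take three states, $S^*=(\frac9{20},\frac9{20},\frac1{10})$, and the Potts rates
$$
\beta_0(\sigma,\gamma,S)=\frac{S^{*\gamma}\,e^{\mathbf J(S^\gamma-S^{*\gamma})}}{\sum_{\gamma'}S^{*\gamma'}e^{\mathbf J(S^{\gamma'}-S^{*\gamma'})}} .
$$
Then $E=\mathbf J(\diag S^*-S^*S^{*\top})-I$ on $\TT$, with eigenvalues $\frac9{20}\mathbf J-1$ and $\frac{27}{200}\mathbf J-1$. For $\rho=o(N)$ there are three regimes.
\begin{itemize}
\item If $\mathbf J<\frac{20}9$, the optimal cost is $O(1/N)$.
\item If $\frac{20}9<\mathbf J<\frac{400}{117}$, it has order $1/(\rho+\log N)$. It tends to zero without any tests, although the equilibrium is unstable.
\item If $\mathbf J>\frac{400}{117}$ and $\mathbf J\neq\frac{200}{27}$, it has order $1/(1+\rho)$. It tends to zero if and only if $\rho\to\infty$.
\end{itemize}

\end{document}
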